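# How Far Apart Are the Pickands and Capéraà-Fougères-Genest Estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pickands and Capéraà-Fougères-Genest (CFG) estimators of a bivariate extreme-value copula are usually compared at one point of the dependence function at a time. In this paper, they are compared for all linear functionals of that function. The margins are known, the copula is not comonotone, and both estimators carry their variance-minimizing endpoint corrections. The ratio of asymptotic variances, Pickands over CFG, is shown to lie between $2/(1+2Q)$ and $2(1+2Q)$, where $Q\in(0,1]$ is an explicit index of the copula. The upper bound is the exact supremum for every such copula. The lower bound is the exact infimum for the logistic model and whenever the spectral measure has an atom at an endpoint. The optimal universal constants are therefore $2/3$ and $6$. In the logistic model, the CFG estimator is at least as efficient for every linear functional if and only if Kendall's tau is at least $1/2$.

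*Key words:* asymptotic relative efficiency; copula; covariance operator; Hardy's inequality; Pickands dependence function

*JEL:* C13, C14. *MSC 2020:* 62G32, 62G20, 62H12

## 1 Introduction

A bivariate extreme-value copula is determined by its Pickands dependence function, a convex function $A$ on $[0,1]$ with $t\vee(1-t)\le A(t)\le 1$. If the margins are known, the observations can be transformed into independent copies of a pair $(X,Y)$ with survivor function

$$\Pr[X>x,\,Y>y]=\exp\left\{-(x+y)A\left(\frac{y}{x+y}\right)\right\}.\tag{1}$$

The variable $\xi(t)=X/(1-t)\wedge Y/t$ is then exponential with mean $1/A(t)$. Averaging $\xi(t)$ gives the estimator of Pickands (1981). Averaging $\log\xi(t)$ gives that of Capéraà, Fougères, and Genest (1997), abbreviated CFG.

Segers (2004) put the two estimators on a common footing. He corrected each by multiples of its errors at $t=0$ and $t=1$, and he determined the multiples that minimize the asymptotic variance. At independence, the CFG estimator came out ahead, and he suspected that this is the rule. Genest and Segers (2009) supported the suspicion by extensive computations and stated it as a conjecture on the variance at each $t$. Gudendorf and Segers (2011) extended the optimal CFG correction to higher dimensions. Bücher, Dette, and Volgushev (2011) optimized a larger, rank-based family of estimators, again for fixed $t$. For recent simulation evidence in favour of CFG-type estimators, see Dietrich and Trutschnig (2026).

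An estimate of $A$, however, is seldom used at a single point. Spearman's rho is an integral over $t$, a slope is estimated from a difference of values, and a confidence band involves a supremum. The precision of such quantities depends on the whole covariance function, which cannot be recovered from its diagonal. This suggests a question that does not seem to have been raised: *over all linear functionals of $A$, how much can be lost by using one optimally corrected estimator instead of the other?* It is not clear beforehand that the loss is bounded, since the functionals may be concentrated near an endpoint or may oscillate arbitrarily fast.

The aim of this paper is to answer that question. For every copula other than the comonotone one, the ratio of asymptotic variances, Pickands over CFG, lies in

$$\left[\frac{2}{1+2Q},\ 2(1+2Q)\right]\subset\left[\frac23,\ 6\right],$$

where $Q$ is defined in Section 2.2. No smoothness of $A$ is required. The right endpoint is the exact supremum for each such copula, and the left endpoint is the exact infimum for several standard models. In particular, the CFG estimator does *not* always dominate as a process. At independence, a positive combination of two values of $A$ already reverses the ranking. On the other hand, the CFG estimator never has more than $3/2$ times the variance of its competitor, and it does dominate if $Q\le 1/2$.

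Two matters are left aside. One is the exact infimum for copulas that do not satisfy condition (10) below. The other is the case of unknown margins, where the limit processes are different.

Section 2 describes the limit processes and the index $Q$. In Section 3, the two asymptotic variances are written as suprema over a common class of test functions. The comparison is the subject of Section 4. The proofs are collected in Section 5.

## 2 The estimators and the copula

Throughout, $A(1/2)>1/2$, which excludes only the comonotone copula. Integrals without limits or differential are over $(0,1)$ with respect to Lebesgue measure.

### 2.1 Limit processes

Let $\xi_1,\ldots,\xi_n$ be independent copies of the process $\xi$, with $\xi_i(0)=X_i$ and $\xi_i(1)=Y_i$, and let $\gamma$ be Euler's constant. For $a,b\in C[0,1]$, the Pickands-type and CFG-type estimators are given by

$$1/\hat A_n^{\rm p}(t)=\frac1n\sum_{i=1}^n\{\xi_i(t)-a(t)(X_i-1)-b(t)(Y_i-1)\},$$

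$$-\log\hat A_n^{\rm cfg}(t)=\frac1n\sum_{i=1}^n\{\log\xi_i(t)+\gamma-a(t)(\log X_i+\gamma)-b(t)(\log Y_i+\gamma)\}.$$

By Corollaries 3.2 and 4.3 of Segers (2004), in both cases $n^{1/2}(\hat A_n-A)$ converges weakly in $C[0,1]$ to a centered Gaussian process. Its covariance function is that of $A^2(\xi-aX-bY)$ in the first case and that of $A(\log\xi-a\log X-b\log Y)$ in the second. The variance-minimizing $a(t)$ and $b(t)$ are the linear regression coefficients (ibid., Lemma 5.1). Replacing them by uniformly consistent estimates does not affect the limits.

Write $\mathbb A^{\rm p}$ and $\mathbb A^{\rm cfg}$ for the limits under these optimal corrections. For a finite signed measure $c$ on $[0,1]$, let $V^{\rm p}(c)$ and $V^{\rm cfg}(c)$ be the variances of $\int\mathbb A^{\rm p}\,{\rm d}c$ and $\int\mathbb A^{\rm cfg}\,{\rm d}c$. As regression is a linear operation,

$$\begin{aligned}V^{\rm p}(c)&=\min_{a,b\in\mathbb R}\operatorname{Var}\left(\int A^2\xi\,{\rm d}c-aX-bY\right),\\ V^{\rm cfg}(c)&=\min_{a,b\in\mathbb R}\operatorname{Var}\left(\int A\log\xi\,{\rm d}c-a\log X-b\log Y\right).\end{aligned}\tag{2}$$

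So the corrections that are optimal at each $t$ are optimal for every $c$. By the delta method, (2) also covers all Hadamard-differentiable real functionals on $C[0,1]$, for instance Spearman's rho.

### 2.2 A representation

Let $G$ be the distribution function of $W=Y/(X+Y)$. With $A'$ the right-hand derivative,

$$G(t)=t+t(1-t)\frac{A'(t)}{A(t)},\qquad 0<t<1;$$

see Ghoudi, Khoudraji, and Rivest (1998) or Segers (2004, equation (12)). Let $T$ be the quantile function of $S=\log(Y/X)$, and put $w(u)=u(1-u)$.

**Lemma 2.1** *The function $T$ is locally absolutely continuous on $(0,1)$, and $q=wT'$ satisfies $0\le q\le1$ almost everywhere. For $r\in[0,1]$, define*

$$\log\varphi_r(u)=-\int_u^r\frac{q(x)}{x}\,{\rm d}x\quad(u\le r),\qquad \log\varphi_r(u)=-\int_r^u\frac{q(x)}{1-x}\,{\rm d}x\quad(u\ge r).$$

*Let $(Z,U)$ have density $\{1-q(u)+q(u)z\}{\rm e}^{-z}$ on $(0,\infty)\times(0,1)$. Then $(X,Y)=(Z\varphi_0(U),Z\varphi_1(U))$ has distribution (1). For this pair, $S=T(U)$, $Z=(X+Y)A(W)$, and*

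$$A(t)\xi(t)=Z\varphi_{G(t)}(U),\qquad 0\le t\le1.\tag{3}$$

We work with this version of $(X,Y)$ from now on. The index that governs the comparison is

$$Q=\operatorname*{ess\,sup}_{0<u<1}q(u),\qquad\text{and we write }\lambda=1+2Q.$$

Since $S$ is not constant, $0<Q\le1$. If $A$ is twice continuously differentiable on $(0,1)$, differentiation of (12) below gives

$$\frac1Q=1+\inf_{t:\,0<G(t)<1}\frac{t(1-t)A(t)A''(t)}{\{A(t)-tA'(t)\}\{A(t)+(1-t)A'(t)\}}.$$

**Comment.** For smooth $A$, the description of $Z$ as a mixture of an exponential and a gamma variable is due to Ghoudi et al. (1998). The constraint on the law of $S$ behind $q\le1$ goes back to Tiago de Oliveira; see Tiago de Oliveira (1984). The quantile scale is used here because it accommodates singular components without extra work.

## 3 Asymptotic variances in dual form

### 3.1 Test functions

For $f\in L^2(0,1)$ vanishing near $0$ and $1$ and with $\int f=0$, define

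$$v(u)=\int_0^uf,\qquad g=\frac vw,\qquad k=(1-2u)g,\qquad\delta(u)=\int_0^uqg,$$

$$N=f+qk-(1+q)\delta.\tag{4}$$

Let $\mathcal F$ be the linear space of those $f$ for which $\delta(1)=0$, or equivalently $\int fT=0$. For $f\in\mathcal F$, all functions just defined vanish near $0$ and $1$. Put

$$\langle c,f\rangle=\int_{[0,1]}A(t)\,\delta(G(t))\,c({\rm d}t),$$

$$I^{\rm p}(f)=\sup_{m\in\mathbb R}\left[\int\frac{\{N+m(1+q)\}^2}{2+4q}-m^2\right],\tag{5}$$

$$I^{\rm cfg}(f)=\int f^2+\frac1\omega\left(\int\delta-\int fq\right)^2,\qquad\omega=\frac{\pi^2}6-\int q^2.\tag{6}$$

**Lemma 3.1** *For every finite signed measure $c$, and with $\bullet$ standing for either estimator,*

$$V^\bullet(c)=\sup_{f\in\mathcal F}\{2\langle c,f\rangle-I^\bullet(f)\}.$$

The linear term is the same for both estimators. It is therefore enough to compare the quadratic forms (5) and (6). This is the familiar comparison of covariance kernels through their reproducing kernel norms (Aronszajn 1950).

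To show that the resulting bounds are sharp, a partial converse is needed.

**Lemma 3.2** *For $f\in\mathcal F$, let $J^\bullet(f)=\sup_c\{2\langle c,f\rangle-V^\bullet(c)\}$. Then*

$$\int_{\{q>0\}}\frac{N^2}{2+4q}\le J^{\rm p}(f)\le I^{\rm p}(f),\qquad\int_{\{q>0\}}f^2\le J^{\rm cfg}(f)\le I^{\rm cfg}(f).$$

### 3.2 Two integral inequalities

**Proposition 3.3** *For every $f\in\mathcal F$,*

$$I^{\rm p}(f)\le\frac\lambda2\int f^2\le\frac\lambda2I^{\rm cfg}(f),\tag{7}$$

$$I^{\rm cfg}(f)\le2\lambda\,I^{\rm p}(f).\tag{8}$$

**Comment.** The constants have a simple explanation. If $f$ oscillates rapidly, then $N\approx f$, and the integrand in (5) at $m=0$ is about $f^2/(2+4q)$. If $f$ behaves like $u^{-1/2}$ near zero, as in the extremal case of Hardy's inequality, then $k\approx2f$, and the integrand is about $(1+2q)f^2/2$. Proposition 3.3 says that no test function is more extreme than these.

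## 4 Comparing the estimators

### 4.1 Main result

**Theorem 4.1** *Let $A$ be a Pickands dependence function with $A(1/2)>1/2$.*

*(i) For every finite signed measure $c$ on $[0,1]$,*

$$\frac{2}{1+2Q}\,V^{\rm cfg}(c)\le V^{\rm p}(c)\le2(1+2Q)\,V^{\rm cfg}(c).\tag{9}$$

*(ii) The supremum of $V^{\rm p}(c)/V^{\rm cfg}(c)$ over all $c$ with $V^{\rm cfg}(c)>0$ equals $2(1+2Q)$.*

*(iii) The corresponding infimum equals $2/(1+2Q)$ provided that*

$$\int_0^{1/2}\frac{Q-q(u)}u\,{\rm d}u<\infty\qquad\text{or}\qquad\int_{1/2}^1\frac{Q-q(u)}{1-u}\,{\rm d}u<\infty.\tag{10}$$

**Corollary 4.2** *If $A(1/2)>1/2$, then for every continuous seminorm $\|\cdot\|$ on $C[0,1]$ and every $x>0$,*

$$\Pr\big[(2\lambda)^{1/2}\|\mathbb A^{\rm cfg}\|\le x\big]\le\Pr\big[\|\mathbb A^{\rm p}\|\le x\big]\le\Pr\big[(2/\lambda)^{1/2}\|\mathbb A^{\rm cfg}\|\le x\big].$$

Thus an asymptotic uniform confidence band around the CFG estimator is at most $(3/2)^{1/2}\approx1.22$ times as wide as the one around the Pickands estimator. It is never wider if $Q\le1/2$.

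**Comments.** (i) By (2), the first inequality in (9) continues to hold if $V^{\rm p}$ is replaced by the asymptotic variance of any other Pickands-type estimator, such as that of Deheuvels (1991).

(ii) The original CFG estimator has $a+b=1$. Both inequalities in (9) remain true if the CFG correction is optimized under this constraint; see the end of the proof of Theorem 4.1(i).

### 4.2 Special cases

**Corollary 4.3** *(i) In the logistic model $A(t)=\{t^{1/\alpha}+(1-t)^{1/\alpha}\}^\alpha$, $0<\alpha\le1$, the variance ratio has infimum $2/(1+2\alpha)$ and supremum $2(1+2\alpha)$. Hence $V^{\rm cfg}(c)\le V^{\rm p}(c)$ for all $c$ if and only if Kendall's tau, $1-\alpha$, is at least $1/2$.*

*(ii) If $A'(0)>-1$ or $A'(1-)<1$, that is, if the spectral measure has an atom at an endpoint, then the infimum is $2/3$ and the supremum is $6$.*

Part (ii) applies to copulas arbitrarily close to the comonotone one, for instance $A(t)=(1-\varepsilon)\{t\vee(1-t)\}+\varepsilon$. Strong dependence alone therefore does not guarantee that the CFG estimator dominates.

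**Independence.** Let $A\equiv1$ and $0<s\le t$. Formulas (11) and (18) of Segers (2004), combined with the optimal weights in his Section 5.2, give, as $t\to0$,

$$\begin{aligned}\operatorname{Cov}(\mathbb A^{\rm p}(s),\mathbb A^{\rm p}(t))&=3s-s^2/t+O(t^2),\\ \operatorname{Cov}(\mathbb A^{\rm cfg}(s),\mathbb A^{\rm cfg}(t))&=2s+s\log(t/s)+O(t^2\log^2t).\end{aligned}$$

The leading terms agree on the diagonal, but off the diagonal the second one is larger. For the functional $2A(\varepsilon)+A(4\varepsilon)$, as $\varepsilon\to0$,

$$V^{\rm p}\sim27\varepsilon,\qquad V^{\rm cfg}\sim(24+4\log4)\varepsilon\approx29.5\varepsilon.$$

Two points are enough for the Pickands estimator to be strictly better.

**Single values.** The universal constant $6$ cannot be lowered even if attention is restricted to one value of $A$.

**Proposition 4.4** *Let $A(t)=t\vee(1-t)\vee\theta$. As $\theta\downarrow1/2$,*

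$$\operatorname{Var}\mathbb A^{\rm p}(1/2)\,/\operatorname{Var}\mathbb A^{\rm cfg}(1/2)\to6.$$

## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1**

Write $s=\operatorname{logit}t=\log\{t/(1-t)\}$ and $\psi(s)=\log\{A(t)/(1-t)\}$. The right-hand derivative of $\psi$ is $F(s)=G(t)$, the distribution function of $S$. Moreover,

$$\psi(s)=\int_{-\infty}^sF,\qquad\psi(s)-s=\int_s^\infty(1-F).\tag{11}$$

Wherever $0<F(s)<1$,

$$\operatorname{logit}F(s)-s=\log\frac{A(t)+(1-t)A'(t)}{A(t)-tA'(t)}.\tag{12}$$

By convexity, the numerator is non-decreasing and the denominator is non-increasing. If $T(u_1)\le s_1<s_2<T(u_2)$, then $u_1\le F(s_1)\le F(s_2)<u_2$, so that $s_2-s_1\le\operatorname{logit}u_2-\operatorname{logit}u_1$. Therefore

$$0\le T(u_2)-T(u_1)\le\operatorname{logit}u_2-\operatorname{logit}u_1,\qquad u_1<u_2,$$

which proves the first assertion.

We have $F(T(u))=u$ whenever $T'(u)>0$. Substituting $T(u)$ for the variable of integration in (11) gives $\varphi_0={\rm e}^{-\psi(T)}$ and $\varphi_1={\rm e}^{T-\psi(T)}$. For $0<t<1$, it follows that

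$$A(t)\left\{\frac{\varphi_0}{1-t}\wedge\frac{\varphi_1}t\right\}=\exp\{\psi(s)-\psi(T)-(s-T)_+\}.$$

The exponent equals $-\int_s^TF$ if $T\ge s$ and $-\int_T^s(1-F)$ if $T\le s$. The same substitution identifies it with $\log\varphi_{F(s)}$. This proves (3) and the formulas for $S$ and $Z$.

It remains to verify (1). For $z>0$,

$$\Pr[Z\varphi_r(U)>z]=\int(1+qz/\varphi_r)\,{\rm e}^{-z/\varphi_r}.$$

The integrand is the derivative of $u\,{\rm e}^{-z/\varphi_r(u)}$ on $(0,r)$ and of $-(1-u){\rm e}^{-z/\varphi_r(u)}$ on $(r,1)$. Hence the integral equals ${\rm e}^{-z}$. By (3), $\xi(t)$ is exponential with mean $1/A(t)$ for every $t$, which is equivalent to (1). □

### 5.2 Proofs for Section 3

**Proof of Lemma 3.1**

Let $\mathcal H$ be a Hilbert space of centered random variables, let $R,R_0,R_1\in\mathcal H$, and let $\mathcal D$ be a dense linear subspace of $\mathcal H$. Then

$$\min_{a,b}\operatorname{Var}(R-aR_0-bR_1)=\sup\{2\operatorname{Cov}(\sigma,R)-\operatorname{Var}\sigma:\ \sigma\in\mathcal D,\ \sigma\perp R_0,R_1\}.\tag{13}$$

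Indeed, the intersection of $\mathcal D$ with a closed subspace of finite codimension is dense in that subspace. We apply (13) to both lines of (2).

*The CFG estimator.* Given $U$, the variable $Z$ is standard exponential with probability $1-q(U)$ and gamma with shape $2$ otherwise. Thus $\log Z$ has conditional mean $q(U)-\gamma$ and conditional variance $\pi^2/6-q^2(U)$. So $\rho=\log Z-{\rm E}[\log Z\mid U]$ has variance $\omega$.

Let $\mathcal H$ consist of the variables $\sigma=f(U)+\beta\rho$ with $f\in L^2(0,1)$, $\int f=0$ and $\beta\in\mathbb R$. Let $\mathcal D$ consist of those for which $f$ vanishes near the endpoints. For such $f$, partial integration gives

$$\int f\log\varphi_r=-\int_0^r\frac{qv}u+\int_r^1\frac{qv}{1-u}=\int u\delta'-\delta(r)=\delta(1)-\int\delta-\delta(r).\tag{14}$$

Consequently,

$$\operatorname{Cov}(\sigma,\log\{Z\varphi_r(U)\})=\beta\omega+\int fq+\delta(1)-\int\delta-\delta(r).$$

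This vanishes at $r=0$ and $r=1$ if and only if $f\in\mathcal F$ and $\beta\omega=\int\delta-\int fq$. In that case the covariance is $-\delta(r)$, and $\operatorname{Var}\sigma=I^{\rm cfg}(f)$. Now use (3) and (13), and replace $f$ by $-f$.

*The Pickands estimator.* Let $\mathcal H$ consist of the variables $\sigma=Zh(U)-{\rm E}[Zh(U)]$ with $h\in L^2(0,1)$. Since ${\rm E}[Z\mid U]=1+q(U)$ and ${\rm E}[Z^2\mid U]=2+4q(U)$, we have ${\rm E}[\sigma Z\mid U]=(Mh)(U)$, where

$$Mh=(2+4q)h-(1+q)\int(1+q)h.$$

The operator $M$ is bounded and symmetric. Since $\operatorname{Var}(Z\mid U)\ge1$, it satisfies $\int h\,Mh=\operatorname{Var}\sigma\ge\int h^2$. Hence $M$ is invertible, and we may parametrize $\mathcal H$ by $N=Mh$. In this parametrization,

$$\operatorname{Cov}(\sigma,Z\varphi_r(U))=\int N\varphi_r,$$

$$\operatorname{Var}\sigma=\sup_{\tilde h}\left[2\int\tilde hN-\int(2+4q)\tilde h^2+\left\{\int(1+q)\tilde h\right\}^2\right].$$

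Write the last square as $\sup_m\{2m\int(1+q)\tilde h-m^2\}$ and maximize over $\tilde h$ first. This shows that $\operatorname{Var}\sigma$ equals the right-hand side of (5). Let $\mathcal D$ correspond to the functions $N$ vanishing near the endpoints.

The relations (4) amount to the linear system

$$v'=N-q(1-2u)v/w+(1+q)\delta,\qquad\delta'=qv/w.\tag{15}$$

For any solution of (15), direct differentiation gives

$$N\varphi_r=\begin{cases}\{\varphi_r\,(v-u\delta)\}'&\text{on }(0,r),\\ \{\varphi_r\,(v+(1-u)\delta)\}'&\text{on }(r,1).\end{cases}\tag{16}$$

If $N$ arises from $f\in\mathcal F$, integrating (16) yields $\int N\varphi_r=-\delta(r)$. In particular, $\sigma$ is orthogonal to $X$ and $Y$.

Conversely, let $N$ vanish near the endpoints, with $\int N\varphi_0=\int N\varphi_1=0$. The coefficients in (15) are locally bounded, so there is a solution vanishing near $0$. By (16) with $r=1$ and $r=0$, both $v-u\delta$ and $v+(1-u)\delta$ vanish near $1$. Hence so do $v$ and $\delta$, and $N$ arises from $f=v'\in\mathcal F$. The result again follows from (3) and (13). □

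**Proof of Lemma 3.2**

The upper bounds are immediate from Lemma 3.1.

For the lower bounds, let $\mathcal K^{\rm p}$ and $\mathcal K^{\rm cfg}$ be the closed linear spans of the centered variables $\xi(t)$ and $\log\xi(t)$, respectively. Let $\sigma$ be the variable associated with $f$ in the preceding proof. It is orthogonal to the two regressors, and regression does not increase the variance. Therefore

$$J^\bullet(f)\ge2\operatorname{Cov}(\sigma,R)-\operatorname{Var}R,\qquad R\in\mathcal K^\bullet.\tag{17}$$

For $0<t<1$, the variable $\xi(t)/Z$ is a constant multiple of ${\rm e}^{-\psi(S)}({\rm e}^s\wedge{\rm e}^S)$. As $s$ varies, these variables span a dense subspace of the square-integrable functions of $S$. Indeed, suppose that $\nu(S)$ is orthogonal to all of them. Differentiating from the right in $s$ gives ${\rm E}[\nu(S){\rm e}^{-\psi(S)};S>s]=0$ for all $s$, whence $\nu(S)=0$. The same argument applies to the variables

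$$(s-S)_+=\log X-\log\xi(t)-\log(1-t).$$

Thus, for every square-integrable $h(S)$, the centered version of $Zh(S)$ belongs to $\mathcal K^{\rm p}$ and that of $h(S)$ belongs to $\mathcal K^{\rm cfg}$.

Almost surely, $U=F(S)$ if $S$ is not an atom of $F$, and $q(U)=0$ if it is. So a function of $U$ that vanishes on $\{q=0\}$ is almost surely a function of $S$. In (17), take for $R$ the centered version of $Z\,[\mathbf 1_{\{q>0\}}N/(2+4q)](U)$ in the Pickands case, and of $[\mathbf 1_{\{q>0\}}f](U)$ in the CFG case. Bounding the variance by the second moment gives the two lower bounds. □

**Proof of Proposition 3.3**

As in the classical proofs of Hardy's inequality, we add exact derivatives to the integrands in order to obtain pointwise inequalities. Fix $m\in\mathbb R$, put $d=\delta-m$, and define

$$\begin{aligned}D_1&=\{(1-2u)v^2/w\}'=2fk-k^2-2wg^2,\\ D_2&=(vd)'=fd+qwg^2,\\ D_3&=\{(1-2u)d^2\}'=2qkd-2d^2.\end{aligned}$$

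Then $\int D_1=\int D_2=0$ and $\int D_3=-2m^2$.

*Proof of (7).* It suffices to show that, almost everywhere,

$$\frac{\{f+qk-(1+q)d\}^2}{2+4q}+\frac Q2D_1+(1-Q)D_2+\frac12D_3-\frac\lambda2f^2\le0,\tag{18}$$

for then we can integrate and take the supremum over $m$.

The coefficient of $wg^2$ in (18) is $-Q+(1-Q)q\le0$. The remaining terms add up to

$$H(q)=\frac{\{f-d+q(k-d)\}^2}{2+4q}+\frac Q2(2fk-k^2)+(1-Q)fd+qkd-d^2-\frac\lambda2f^2.$$

For fixed real numbers $f,k,d$, the function $H$ is convex on $[0,Q]$, because the square of an affine function divided by a positive affine function is convex. With $e=k-2f$, its values at the endpoints are

$$H(0)=-\tfrac12\{Q(f-k)^2+Q(f+d)^2+(1-Q)d^2\},$$

$$H(Q)=-\frac1{2\lambda}\{Q^2(e-d)^2+Qe^2+(1+2Q-2Q^2)d^2\}.$$

Both are non-positive, and (18) follows.

*Proof of (8).* Take $m=0$, so that $d=\delta$. Write $\Delta=Q-q$ and $\mu=1+2q$. By (5),

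$$2\lambda I^{\rm p}(f)\ge\int\lambda N^2/\mu.\tag{19}$$

We first bound the second term in (6). Since $\Delta(3/2+q)\le(1-q)(3/2+q)\le3/2-q^2$ and $\pi^2/6-3/2>1/7$,

$$\omega\ge\frac17+\int\Delta\,(3/2+q).$$

Further, $-\int fq=\int f\Delta$, because $\int f=0$. The Cauchy-Schwarz inequality now yields

$$\frac1\omega\left(\int\delta+\int f\Delta\right)^2\le7\left(\int\delta\right)^2+\int\frac{2\Delta f^2}{3+2q}.\tag{20}$$

Define

$$\Gamma=\frac{\lambda N^2}\mu-f^2-\frac{2\Delta f^2}{3+2q}-QD_1+2(1+Q)D_2+(1+Q)D_3.$$

By (19) and (20),

$$2\lambda I^{\rm p}(f)-I^{\rm cfg}(f)\ge\int\Gamma-7\left(\int\delta\right)^2.\tag{21}$$

Expanding the square and collecting terms, we find

$$\begin{aligned}\Gamma={}&\frac\Delta\mu\left\{\frac{4f^2}{3+2q}-2f(k+\delta)-2qk\delta\right\}+\left(Q+\frac{\lambda q^2}\mu\right)k^2\\&+\left\{\frac{\lambda(1+q)^2}\mu-2(1+Q)\right\}\delta^2+\{2Q+2(1+Q)q\}wg^2.\end{aligned}$$

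The coefficients of the last three terms are at least $Q$, $-1$ and $4q$, respectively. Minimizing over $f$ shows that the first term is at least

$$-\Delta\left\{\frac{3+2q}{4\mu}(k^2+\delta^2)+\frac32k\delta\right\}\ge-\frac34\Delta(k+\delta)^2\ge-\Delta(k^2+3\delta^2).$$

Since $k^2+4wg^2=g^2$ and $\delta'=qg$, we obtain

$$\Gamma\ge qk^2+4qwg^2-(1+3\Delta)\delta^2\ge qg^2-4\delta^2\ge(\delta')^2-4\delta^2.$$

Finally, $\delta(0)=\delta(1)=0$. Wirtinger's inequality gives $\int\delta^2\le\pi^{-2}\int(\delta')^2$, and

$$\left(\int\delta\right)^2=\left\{\int(\tfrac12-u)\delta'\right\}^2\le\frac1{12}\int(\delta')^2.$$

As $4/\pi^2+7/12<1$, the right-hand side of (21) is non-negative. □

### 5.3 Proofs for Section 4

**Proof of Theorem 4.1**

*(i)* For $K>0$, rescaling $f$ in Lemma 3.1 gives

$$\sup_{f\in\mathcal F}\{2\langle c,f\rangle-KI^\bullet(f)\}=V^\bullet(c)/K.$$

Hence (7) and (8) imply the first and the second inequality in (9), respectively.

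Under the constraint $a+b=1$, the minimal CFG variance $V^0(c)$ is the residual variance of $\int A\log\{\varphi_{G(t)}(U)/\varphi_0(U)\}\,c({\rm d}t)$ after regression on $T(U)$. Apply (13), with one regressor, to the centered functions of $U$. By (14),

$$V^0(c)=\sup_{f\in\mathcal F}\left\{2\langle c,f\rangle-\int f^2\right\}.$$

Then (7) gives $V^{\rm cfg}\le V^0\le(\lambda/2)V^{\rm p}$, which justifies Comment (ii) in Section 4.1.

*(ii)* Suppose that $V^{\rm p}\le KV^{\rm cfg}$ for some $K>0$. Then $J^{\rm p}\ge J^{\rm cfg}/K$, and by Lemma 3.2,

$$K\,I^{\rm p}(f)\ge\int_{\{q>0\}}f^2,\qquad f\in\mathcal F.\tag{22}$$

Fix $0<q_0<Q$. Choose a set $E\subset\{q>q_0\}$ of positive measure $|E|$, bounded away from $0$ and $1$. The functions $\mathbf 1_E(u)\operatorname{sign}\sin(2^j\pi u)$ tend weakly to zero in $L^2$. Subtract their orthogonal projections on the span of $\mathbf 1_E$ and $T\mathbf 1_E$. The result is a sequence $f_j\in\mathcal F$, supported in $E$ and tending weakly to zero, with $\int f_j^2\to|E|$.

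The associated $v_j$, $k_j$ and $\delta_j$ tend to zero uniformly. So $N_j-f_j\to0$ in $L^2$. In the quadratic polynomial in $m$ in (5), the linear coefficient therefore tends to zero, while the leading coefficient is at most $-1/3$. It follows that

$$I^{\rm p}(f_j)=\int\frac{f_j^2}{2+4q}+o(1)\le\frac{|E|}{2+4q_0}+o(1).$$

By (22), $K\ge2+4q_0$. Let $q_0\uparrow Q$.

*(iii)* Interchanging $X$ and $Y$ replaces $q(u)$ by $q(1-u)$, so we may assume the first condition in (10). Suppose that $V^{\rm p}\ge KV^{\rm cfg}$ for some $K>0$. Then $J^{\rm p}\le J^{\rm cfg}/K$, and by Lemma 3.2,

$$K\int_{\{q>0\}}\frac{N^2}{2+4q}\le I^{\rm cfg}(f),\qquad f\in\mathcal F.\tag{23}$$

Choose $\chi\in C_c^\infty(1,2)$ with $\int_1^2\chi^2=1$. As $Q>0$, there is also $v_*\in C_c^\infty(0,1)$ with $\int qv_*/w=1$. Put

$$h_j(u)=\tfrac12u^{-1/2}\chi(-j^{-1}\log u),\qquad v_j=2uh_j-\epsilon_jv_*,\qquad\epsilon_j=\int2uh_jq/w.$$

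Then $f_j=v_j'\in\mathcal F$ and $\int h_j^2=j/4$. Because $h_j$ is supported in $({\rm e}^{-2j},{\rm e}^{-j})$, the quantities $\epsilon_j$, $\int|f_j|$ and $\sup|\delta_j|$ are $O({\rm e}^{-j/2})$. Moreover, $f_j-h_j\to0$ and $k_j-2h_j\to0$ in $L^2$. Consequently,

$$I^{\rm cfg}(f_j)=j/4+o(j),\qquad N_j-(1+2q)h_j\to0\quad\text{in }L^2.$$

Now $\mathbf 1_{\{q>0\}}(1+2q)\ge\lambda-(\lambda/Q)(Q-q)$, and $\int(Q-q)h_j^2=O(1)$ by (10). Thus

$$\int_{\{q>0\}}\frac{N_j^2}{2+4q}=\frac12\int_{\{q>0\}}(1+2q)h_j^2+o(j)\ge\frac\lambda2\cdot\frac j4+o(j).$$

By (23), $K\le2/\lambda$. □

**Proof of Corollary 4.2**

Let $\mathbb B_1$ and $\mathbb B_2$ be centered Gaussian elements of $C[0,1]$ with $\operatorname{Var}\int\mathbb B_1\,{\rm d}c\le\operatorname{Var}\int\mathbb B_2\,{\rm d}c$ for all $c$. By the inequality of Anderson (1955), $\Pr[\mathbb B_1\in B]\ge\Pr[\mathbb B_2\in B]$ for every closed, convex, symmetric set $B$; see also Bogachev (1998, Section 3.3). Apply this to both inequalities in (9). □

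**Proof of Corollary 4.3**

In the logistic model, $\psi(s)=\alpha\log(1+{\rm e}^{s/\alpha})$. Hence $T(u)=\alpha\operatorname{logit}u$ and $q\equiv\alpha$, so that (10) holds with $Q=\alpha$.

If $A'(0)>-1$, then (12) has the finite limit $\log\{1+A'(0)\}$ as $s\to-\infty$. Since $F(T(u)-)\le u\le F(T(u))$, the function $\operatorname{logit}u-T(u)$ has the same limit as $u\downarrow0$. Its derivative is $(1-q)/w$, so $\int_0^{1/2}(1-q)/w<\infty$. This implies both $Q=1$ and (10). The case $A'(1-)<1$ is symmetric.

In each case, apply Theorem 4.1. □

**Proof of Proposition 4.4**

Write $\theta=1/2+\varepsilon$. Here $q$ is the indicator of $(1-\theta,\theta)$, and $W$ is $U$ clipped to $[1-\theta,\theta]$. With $D=(\varepsilon-|U-1/2|)_+$,

$$\theta\,\xi(1/2)=(1-2\varepsilon)Z+2ZD.$$

Regression on $(X,Y)$ is the same as regression on $Z$ and $Z(W-1/2)$. By symmetry, the latter variable is uncorrelated with $Z$ and $ZD$. We have ${\rm E}[D^2]=2\varepsilon^3/3$, and ${\rm E}[Z^2\mid U]=6$ on $\{D>0\}$. Further, ${\rm E}[ZD]$ and $\operatorname{Cov}(ZD,Z)$ are $O(\varepsilon^2)$, while $\operatorname{Var}Z\ge1$. Hence

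$$\operatorname{Var}\mathbb A^{\rm p}(1/2)=\theta^2\{16\varepsilon^3+O(\varepsilon^4)\}.$$

For the CFG estimator, the choice $a=b=1/2$ leaves the variable $\log2-|S|/2$, where

$$|S|=\operatorname{logit}(\theta-D)=\operatorname{logit}\theta-\{4+O(\varepsilon^2)\}D.$$

Therefore

$$\operatorname{Var}\mathbb A^{\rm cfg}(1/2)\le\theta^2\{8\varepsilon^3/3+o(\varepsilon^3)\}.$$

The limit inferior of the ratio is thus at least $6$. By (9), the ratio never exceeds $6$. □
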